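# Phase Transition of Effective Treewidth in Random Bayesian Networks: How Much Evidence Makes Inference Hard?

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference in a Bayesian network starts by deleting the nodes that are not ancestors of the evidence or the query, together with the arcs that leave observed nodes. The treewidth of what remains is the effective treewidth. We locate its phase transition in random acyclic networks with randomly placed evidence, and determine its order of magnitude outside a critical window. When the average degree $c$ exceeds a constant $c_0>1$, the evidence fractions that give linear effective treewidth form a single interval. For large $c$, this interval runs from about $2e^{-2c}$ to about $1-\pi^2/(4c^2)$. On either side of it, junction tree inference takes polynomial time. Thus an exponentially small fraction of observed nodes already defeats pruning.

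## 1 INTRODUCTION

The cost of junction tree inference is exponential in the treewidth of the moral graph. Building on Kloks [2], Gao [1] showed that this treewidth is linear in quite sparse random Bayesian networks. For the random graph $G(n,c/n)$, the transition is now well understood. Lee, Lee and Oum [3] proved that the treewidth is linear for every $c>1$. Do, Erde and Kang [4] proved that it is $\Theta(\varepsilon^3n)$ when $c=1+\varepsilon$, $\varepsilon\to0$ and $\varepsilon^3n\to\infty$.

An inference algorithm, however, need not decompose the whole network. It can first remove barren nodes [5] and absorb the evidence [6]. Darwiche [7] calls the treewidth of the pruned network the *effective treewidth*. Pruning removes every arc if no node is observed or queried, and also if every node is observed. This raises a question that the treewidth of the full network cannot answer: for which amounts of evidence is a random network hard?

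The benefits of pruning have been studied experimentally [6, 8, 9]. The closest setting to ours is that of Bayer et al. [10], who use random networks with a random fraction of observed nodes. On the probabilistic side, there are results on the number of nodes reachable from a given node of a random acyclic graph [11, 12, 13, 14]. We know of no earlier threshold theorem for effective treewidth. The results on $G(n,p)$ do not apply, because pruning makes the arcs dependent and is not monotone in the evidence.

In this paper we show that the critical average degree is the blow-up time of an explicit Riccati equation. Below it, the effective treewidth exceeds the largest number of parents by at most one. Above it, we find the effective treewidth up to a constant factor. The bounds remain uniform as the fraction of evidence tends to zero, and the special case with no pruning contains the treewidth results of [3, 4] quoted above.

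Section 2 defines the random model, and section 3 turns it into a graph process. Section 4 analyses the treewidth of this process. Section 5 gives the results for Bayesian networks and describes the critical curve. Section 6 discusses consequences and open questions.

## 2 BAYESIAN NETWORKS AND EFFECTIVE TREEWIDTH

This section introduces pruning, the random model, and two facts about treewidth.

### 2.1 PRUNED NETWORKS AND THEIR RANDOM MODEL

An inference problem specifies a set of *observed* nodes and a disjoint set of *query* nodes. We call nodes of either kind *marked*.

**Definition 2.1** [7] *The pruned network is obtained by keeping only the marked nodes and their ancestors, and then deleting all arcs that leave observed nodes. The effective treewidth $w$ is the treewidth of its moral graph.*

Once the observed values are substituted into the tables, pruning preserves the joint probability of the query and the evidence. We write $\Delta$ for the largest number of parents in the pruned network.

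We use the acyclic model suggested in [1, section 2.2], with a common arc probability, and add random marks.

**Definition 2.2** *Let $0<\alpha\le1$ and $1-\alpha\le\beta\le1$. The random problem $\mathcal B(n,p,\alpha,\beta)$ has nodes $1,\dots,n$. Each arc $j\to i$ with $j>i$ is present with probability $p$. Each node is observed with probability $1-\beta$, is a query node with probability $\alpha+\beta-1$, and is otherwise unmarked. All choices are independent.*

So $\alpha$ is the probability of being marked. The case $\beta=1-\alpha$ corresponds to computing the probability of the evidence. When $\beta=1$ there is no evidence to absorb, and when $\alpha=\beta=1$ nothing is pruned.

The parameters may depend on $n$. We assume $\beta\ge\beta_0$ for a fixed $\beta_0>0$, and put
$$m=\alpha/p .$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\beta_0$. "Whp" means with probability tending to one, and $O_p$, $o_p$ denote bounds in probability.

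### 2.2 TREEWIDTH AND EXCESS

For a directed graph $H$, components, cycles and the treewidth $\mathrm{tw}(H)$ refer to the underlying undirected graph. The *excess* of $H$ is
$$\xi(H)=\sum_C\big(e(C)-|C|\big)_+ ,$$
where $C$ runs over the components and $e(C)$ counts edges. Thus $\xi=0$ exactly when every component has at most one cycle. Adding an edge increases $\xi$ by $0$ or $1$.

**Lemma 2.1** [2] *There is an absolute constant $\delta_0>0$ such that a uniformly random graph with $k$ vertices and $2k$ edges whp has treewidth at least $\delta_0k$.*

**Lemma 2.2** *If $H$ is the pruned network, then $\max(\Delta,\mathrm{tw}(H))\le w\le\Delta+\xi(H)+1$.*

*Proof:* The moral graph contains $H$ and a clique on $\Delta+1$ nodes. For the upper bound, take a spanning tree of a component. Give each node the bag consisting of itself and its parents in that tree. At most $\xi+1$ arcs of the component lie outside the tree. Adding their tails to every bag gives a tree decomposition of the moral graph of the component. ∎

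## 3 THE ANCESTRAL GRAPH PROCESS

Whether a node survives pruning depends only on its mark and on its surviving children. We therefore reveal the nodes in the order $1,2,\dots$, so that children come before parents.

**Definition 3.1** *Let the nodes arrive at the times of a Poisson process of rate $1/p$. The ancestral graph process $H(t)$ is the pruned network of the nodes that have arrived by time $t$. Its number of nodes is $N(t)$.*

An observed arrival is added as an isolated node. Any other arrival *hits* each node of $H(t)$ independently with probability $p$ and is joined to the nodes it hits. It is retained if it has a hit or is a query node. So $H(t)$ only grows, and an arrival is retained with probability
$$R(t)=1-(1-\alpha)(1-p)^{N(t)} .$$
The deterministic counterparts of $R$ and $pN$ are
$$r(t)=\frac{\alpha e^t}{1-\alpha+\alpha e^t},\qquad s(t)=\ln(1-\alpha+\alpha e^t).$$
They satisfy $r'=r(1-r)$ and $s'=r$.

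**Definition 3.2** *The critical degree $c^*=c^*(\alpha,\beta)$ is the blow-up time of the solution, with $y(0)=0$, of*
$$y'=r+\beta(2y+y^2). \tag{1}$$

Since $\alpha+\beta y^2\le y'\le(1+y)^2$, we have $1\le c^*<\infty$, and $y\le1$ on $[0,\frac12]$. Put $G(t)=\exp\big(-\beta\int_0^t(1+y)\big)$ and $F=yG$. Then
$$F'=\beta F+rG,\qquad G'=-\beta(F+G),\qquad F(0)=0,\quad G(0)=1. \tag{2}$$
This linear system extends $F$ and $G$ smoothly to all $t$, and $c^*$ is the first zero of $G$.

**Lemma 3.1** *We have $\alpha e^{2c^*}\asymp1$. For $0\le t\le c^*$,*
$$G(t)\asymp e^{-t}\min(1,c^*-t),\qquad F(t)\lesssim\alpha e^t ,$$
*and $F(t)\asymp\alpha e^t$ if also $t\ge\frac12$.*

*Proof:* From (2),
$$F(t)=e^{\beta t}\int_0^te^{-\beta u}r(u)G(u)\,du,\qquad e^{\beta t}G(t)=\beta\int_t^{c^*}e^{\beta u}F(u)\,du. \tag{3}$$
On $[0,c^*]$ we have $r'\le(1-\alpha)r\le\beta r$ and $G\le e^{-\beta t}$, so $rG\le\alpha$. On $[0,\frac12]$ we have $rG\ge\alpha/e$. The first identity therefore gives $F\lesssim\alpha e^{\beta t}$, with a matching lower bound for $t\ge\frac12$.

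The second identity now gives $e^{\beta t}G(t)\asymp\alpha e^{2\beta c^*}\min(1,c^*-t)$. Taking $t=0$ yields $\alpha e^{2\beta c^*}\asymp1$. Finally, $(1-\beta)c^*\le\alpha c^*\lesssim\alpha\ln(2/\alpha)\lesssim1$, so $e^{\beta t}\asymp e^t$ on $[0,c^*]$. ∎

**Lemma 3.2** *For all $t$, $E|R(t)-r(t)|\le\alpha e^tm^{-1/2}$. If $m\to\infty$ and $s(t)/p\to\infty$, then $N(t)=(1+o_p(1))s(t)/p$.*

*Proof:* The process $R$ jumps by $p(1-R)$ at rate $R/p$. Hence $ER\le\alpha e^t$, and $V=E(R-r)^2$ satisfies
$$V'=2E\big[(R-r)^2(1-R-r)\big]+pE\big[R(1-R)^2\big]\le2V+p\alpha e^t .$$
So $V\le p\alpha e^{2t}$, which gives the first claim.

It follows that $E|R-r|\lesssim m^{-1/4}r$ while $\alpha e^t\le m^{1/4}$. The same bound holds later, because $1-r$ and $E(1-R)$ are decreasing and are by then $O(m^{-1/4})$. Therefore $\int_0^tR/s(t)\to1$ in $L^1$. The martingale $N-p^{-1}\int R$ has variance $p^{-1}\int ER\sim s/p$, and the second claim follows. ∎

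The next lemma is a version of the familiar method of adding random edges between contracted connected sets (see, for example, [18]).

**Lemma 3.3** *There is a constant $K\ge1$ with the following property. Suppose $H(t)$ contains $k\to\infty$ disjoint connected sets, each with at least $L$ nodes. Then whp the treewidth is $\gtrsim k$ after a further time $K\max\big(pk,\,1/(pkL^2)\big)$.*

*Proof:* Fix $L$ nodes in each set. An unobserved arrival hits each of these $k$ groups independently with probability $1-(1-p)^L$. So arrivals that hit at least two groups occur at rate $\gtrsim\min(1,(pkL)^2)/p$. For large $K$, whp there are at least $3k$ of them in the time allowed.

For each such arrival, choose two of the groups it hits uniformly at random. The chosen pairs are independent and uniform, and whp at least $2k$ of them are distinct. Contracting the connected sets and the joining paths gives a uniformly random graph with $k$ vertices and $2k$ edges as a minor. Now apply Lemma 2.1. ∎

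## 4 TREEWIDTH OF THE ANCESTRAL GRAPH PROCESS

In this section we prove that the process has its transition at $c^*$. For $t>c^*$, define
$$\Lambda(t)=\frac{\min(1,t-c^*)^3\,\min\big(s(t),s(t)^2\big)}{p}. \tag{4}$$
For $0<\varepsilon\le1$, Lemma 3.1 gives $s(c^*+\varepsilon)\asymp\sqrt\alpha$, and hence $\Lambda(c^*+\varepsilon)\asymp\varepsilon^3m$.

**Theorem 4.1** *Let $t=c^*+\varepsilon\ge0$ and suppose that $m\min(1,|\varepsilon|)^3\to\infty$.*

1. *If $\varepsilon<0$, then whp $\xi(H(t))=0$.*
2. *If $\varepsilon>0$, then whp $\mathrm{tw}(H(t))\gtrsim\Lambda(t)$ and $\min\big(\xi(H(t)),N(t)\big)\lesssim\Lambda(t)$.*

The function $y$ will approximate $p\sum_C|C|^2$. Locating a transition by the blow-up of such a sum is the method of Spencer and Wormald [15], and the use of higher moments near criticality follows [16, 17]. To get bounds uniform in $\alpha$, we rescale the component sizes by a factor that cancels their expected growth.

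Let $y\ge0$ be any solution of (1) on an interval $[t_0,t_1]$, let $g>0$ satisfy $g'=-\beta(1+y)g$, and let $\nu\to\infty$. Give each component $C$ the *weight* $x_C=g|C|$, and put
$$A_j=\sum_Cx_C^j,\qquad a=g^2y/p,\qquad U=\sum_{C\text{ has a cycle}}x_C .$$
Call the process *regular* at a given time if $A_2=a+o_p(\nu)$, $U=O_p(1)$, and whp $A_3,A_4\lesssim\nu$ and $\xi=0$.

**Lemma 4.1** *Put $\lambda=p\nu/g$, $\varphi=gy+\lambda$ and $b=g+\varphi$. Suppose that on $[t_0,t_1]$*
$$b\lesssim1,\qquad\int(\lambda^2+\varphi b^2+rg^3)\,dt\lesssim p\nu,\qquad\int\alpha e^tm^{-1/2}g^2\,dt\lesssim p\sqrt\nu. \tag{5}$$
*If the process is regular at $t_0$, then it is regular at $t_1$, and*
$$A_3(t_1)\ge p^{-1}\int rg^3\,dt-o_p(\nu).$$
*The same holds if the edges of $H(t_0)$ are first altered, with loops allowed, in any way that depends only on the past.*

*Proof:* Choose $\delta\to0$ so slowly that $\delta\ge\nu^{-1/10}$ and $A_2(t_0)-a(t_0)=o_p(\delta\nu)$. Stop the process as soon as one of
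$$|A_2-a|\le\delta\nu,\qquad A_3\le K_3\nu,\qquad A_4\le K_4\nu \tag{6}$$
fails. The constants $K_3,K_4$ are chosen below, and until then implied constants may depend on them. All estimates refer to times before stopping.

Put $\mu=p/g=\lambda/\nu$, $M_k=\mu A_{k+1}$, $Y=p\sum|C|^2$ and $\rho=\lambda^2/(p\nu)$. Then $\int\rho\lesssim1$. From (6), and from $A_i\le A_4^{i/4}$ for $i\ge4$, we get
$$|Y-y|\le\delta\rho,\qquad M_1=gY\le\varphi,\qquad M_k\lesssim\lambda\nu^{(k-3)_+/4}\quad(k\ge2). \tag{7}$$

*One arrival.* Let $I_C$ indicate that an unobserved arrival hits $C$. These indicators are independent, and $\mu x_C-(\mu x_C)^2\le EI_C\le\mu x_C$. A retained arrival increases $A_j$ by $g^j+Z_j$, where
$$Z_j=\Big(g+\sum_Cx_CI_C\Big)^j-g^j-\sum_Cx_C^jI_C ,$$
and $Z_j=0$ for an arrival without hits.

Expand $Z_j$ into monomials $g^{k_0}\prod_{i=1}^\ell x_{C_i}^{k_i}I_{C_i}$ with distinct $C_i$. Every monomial has $\ell\ge1$ and $k_0+\ell\ge2$. Those with given exponents have total expectation at most $g^{k_0}\prod M_{k_i}$, times their coefficient. This gives the upper bounds in
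$$\begin{aligned}
&EZ_2=2gM_1+M_1^2+O(\lambda^2/\nu),\\
&-O(\lambda^2\nu^{-3/4})\le EZ_3-3(g+M_1)M_2\le3\varphi b^2,\\
&EZ_4\le4(g+M_1)M_3+3M_2^2+6b^2M_2+4\varphi b^3 .
\end{aligned}\tag{8}$$
For the lower bounds, use $EI_C\ge\mu x_C-(\mu x_C)^2$ and subtract the terms with $C_1=C_2$. The loss is $O(b\mu M_2+\mu M_3)$ for $j=2$ and $O(\mu M_2^2+b\mu M_3+\mu M_4)$ for $j=3$. By (7), these are the errors stated in (8).

Now expand $Z_j^2$ for $2\le j\le4$. Each monomial either has $k_0+\ell\ge3$, or has $k_0=0$, $\ell=2$ and $k_1,k_2\ge2$. Its exponents are at most $6$ and sum to at most $8$, so $\sum_{i\ge1}(k_i-3)_+\le3$. Hence
$$EZ_j^2\lesssim\nu^{3/4}(\varphi b^2+\lambda^2). \tag{9}$$

*The moments.* By Lemma 3.2 and (5), $E\int g^2|R-r|/p\lesssim\sqrt\nu$. Together with (5) and (9), this shows that the martingale parts of $A_2,A_3,A_4$ have expected quadratic variation $O(\nu^{7/4})$. By Doob's inequality, they are $O_p(\nu^{7/8})$ uniformly in time.

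The drift of $A_j$ is $-j\beta(1+y)A_j+(Rg^j+\beta EZ_j)/p$. By (1) and (8), the drift of $A_2-a$ is therefore
$$\frac{g^2}{p}\big(R-r+\beta(Y-y)^2\big)+O(\rho).$$
The integral of its absolute value is $O_p(\sqrt\nu+\delta^2\nu)$. So $A_2-a=o_p(\delta\nu)$ up to and including the stopping time.

For $j=3,4$ we have $(g+M_1)M_{j-1}/p=(1+Y)A_j$. The leading term in (8) thus cancels the rescaling term, up to $j\beta(Y-y)A_j$, which integrates to $O(\delta\nu)$. Consequently, uniformly up to and including the stopping time,
$$-o_p(\nu)\le A_3-A_3(t_0)-\frac1p\int rg^3\le\frac3p\int\varphi b^2+o_p(\nu).$$
In the same way, $A_4\le A_4(t_0)+O(\nu)+o_p(\nu)$, where the constant depends on $K_3$ but not on $K_4$, since $M_2\le K_3\lambda$. Choose first $K_3$ and then $K_4$ large. Then whp (6) never fails, and all the claims about the $A_j$ follow.

*The cycles.* The weight $U$ can jump only if an arrival hits a component with a cycle, or hits some tree twice. Its expected jump at an unobserved arrival is at most
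$$\mu U(g+M_1)+\sum_C(\mu x_C)^2(x_C+g+M_1).$$
After the rescaling term is included, the drift of $U$ is at most $\delta\rho U+O\big((\lambda^2+\varphi b^2)/(p\nu)\big)$. Multiplying by $\exp(-\delta\int\rho)$ and using (5) and the maximal inequality for nonnegative supermartingales, we get $\sup U=O_p(1)$.

If $\xi=0$, an arrival can make it positive in only four ways:

- two hits in components with cycles;
- one such hit, and a double hit in a tree;
- two double hits in trees;
- a triple hit in a tree.

The total probability is at most $(\mu U+\mu^2A_2)^2+\mu^3A_3\lesssim\mu^2(1+U)^2$. While $U\le\nu^{1/4}$, such arrivals have rate $O(\rho/\sqrt\nu)$. So whp none occurs. ∎

*Proof of Theorem 4.1:* We treat the ranges of $\varepsilon$ in five steps.

*Step 1: below the threshold.* Let $0<\eta\le\frac12$ with $\nu=m\eta^3\to\infty$, and put $T=c^*-\eta$. Apply Lemma 4.1 on $[0,T]$ with $y=F/G$ and $g=\eta G$. The empty graph is regular at time $0$. We have $p\nu=\alpha\eta^3$, and Lemma 3.1 gives
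$$\lambda\asymp\frac{\alpha\eta^2e^t}{\min(1,c^*-t)},\qquad\varphi\lesssim\alpha\eta e^t,\qquad b\lesssim\eta e^{-t}.$$
Hence $\int\lambda^2\lesssim\alpha^2\eta^3e^{2c^*}\lesssim p\nu$ and $\int(\varphi b^2+rg^3)\lesssim\alpha\eta^3\int e^{-t}\le p\nu$. The last integral in (5) is $\lesssim p\eta^2\sqrt m\le p\sqrt\nu$. So the process is regular at $T$. Taking $\eta=\min(|\varepsilon|,\frac12)$ proves part 1.

We record more information for the next two steps. At time $T$ we have $g\asymp\eta^2\sqrt\alpha$, $y\asymp1/\eta$ and $a\asymp\nu$. Also $\int_0^{1/2}rg^3\gtrsim p\nu$. So whp $A_2\asymp\nu$, $A_3\asymp\nu$ and $A_4\lesssim\nu$.

Components with weight outside $[\kappa,1/\kappa]$ contribute at most $\kappa(A_2+A_4)$ to $A_3$. Therefore, for a small constant $\kappa$, whp there are $\asymp\nu$ components with weight in $[\kappa,1/\kappa]$. Call them *typical*.

*Step 2: the lower bound for $0<\varepsilon\le1$.* Apply Lemma 3.3 to the typical components, with $k\asymp\nu$ and $L\asymp\eta^{-2}\alpha^{-1/2}$. Both $pk$ and $1/(pkL^2)$ are $O(\eta)$. So the treewidth is $\gtrsim m\eta^3$ by time $c^*+O(\eta)$. Take $\eta$ to be a small constant multiple of $\varepsilon$.

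*Step 3: the upper bound for small $\varepsilon>0$.* We show that $O(\nu)$ edge deletions postpone the transition beyond $c^*$. Let $\eta$ be below a sufficiently small constant. Then every typical component has at least two nodes.

At time $T$, replace each typical component by a path on the same nodes, with one loop added if it had a cycle. This preserves the node set and edge count of every component, at time $T$ and at all later times. So it preserves $\xi$.

Now cut these paths at a middle edge, one path at a time. Each cut lowers $A_2$ by an amount between $4\kappa^2/9$ and $\kappa^{-2}$, and does not increase $A_3$, $A_4$, $U$ or $\xi$. So there is a constant $\gamma\in(0,\frac12)$, independent of $\eta$, such that whp $O(\nu)$ cuts achieve $A_2=(1-\gamma)a+O(1)$. The altered process is regular at $T$ with respect to the solutions $\tilde y,\tilde g$ given by $\tilde y(T)=(1-\gamma)y(T)$ and $\tilde g(T)=g(T)$.

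Every positive solution of (1) is increasing and satisfies
$$(1/y)'=-\beta-2\beta/y-r/y^2 .$$
Since $y$ blows up at $T+\eta$, this gives $1/y(T)\ge\beta\eta$, and so $1/\tilde y(T)\ge(1+\gamma)\beta\eta$. It also gives $(1/\tilde y)'\ge-\beta-O(\eta)$. Hence $\tilde y\asymp1/\eta$ throughout $[T,\,c^*+\gamma\eta/2]$.

This interval has length $O(\eta)$. On it, $\tilde g\asymp\eta^2\sqrt\alpha$ and $\lambda,\varphi,b\asymp\eta\sqrt\alpha$, so (5) holds. By Lemma 4.1, whp the altered process has excess zero at time $c^*+\gamma\eta/2$. Restoring the cut edges gives
$$\xi\big(H(c^*+\gamma\eta/2)\big)\lesssim m\eta^3 .$$
Taking $\eta=2\varepsilon/\gamma$ proves the upper bound for all $\varepsilon$ below some constant $\varepsilon_0>0$.

*Step 4: the upper bound for $\varepsilon\ge\varepsilon_0$.* Write $s=s(t)$, so that $\Lambda\asymp\min(s,s^2)/p\gtrsim m$. By Lemma 3.2, whp $N\le2s/p$. This suffices if $s>1$.

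Suppose $s\le1$, and let $D_j$ be the number of hits of the $(j+1)$st retained node. These variables are independent. For $1\le j\le2s/p$,
$$E\,D_j(D_j-1)\le\frac{(pj)^2}{1-(1-p)^j}\lesssim pj .$$
That node increases $\xi$ by at most $(D_j-1)_+$. The sum of these quantities over $j\le2s/p$ has mean and variance $O(s^2/p)$. Chebyshev's inequality gives $\xi\lesssim s^2/p$ whp.

*Step 5: the lower bound for $\varepsilon>1$.* We first claim that, for some constant $K'$ and any $z\in[\alpha,\frac1{16}]$, whp
$$\mathrm{tw}\Big(H\big(\ln(\sqrt z/\alpha)+K'\big)\Big)\gtrsim z/p. \tag{10}$$
Let $k=\lfloor z/p\rfloor$ and $L=\lceil z^{-1/2}\rceil$. By Lemma 3.2, whp there are at least $k$ nodes at the time when $s(\cdot)=2z$. This time is at most $\ln(z/\alpha)+O(1)$.

Grow $k$ disjoint connected sets, starting from $k$ single nodes. A set $S$ with $|S|<L$ absorbs an arrival that has exactly one hit in the union of the sets, provided this hit lies in $S$. Since $pkL\le2\sqrt z$, this happens at rate at least $\beta'|S|$, where $\beta'=\beta(1-2\sqrt z)$. The sizes therefore dominate independent Yule processes of rate $\beta'$, stopped at $L$.

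After time $(\ln L)/\beta'$, each Yule process has reached $L$ with probability $(1-1/L)^{L-1}\ge1/e$. Because $1-\beta\le\alpha\le z$, this time is
$$(1+O(\sqrt z))\ln L=\ln z^{-1/2}+O(1).$$
So whp at least $k/3$ sets reach size $L$. Lemma 3.3 needs only $O(1)$ more time, and (10) follows.

Now let $s=s(t)$ and choose $\sqrt z=\min(e^{-K'}s,\frac14)$. Since $s\le\alpha e^t$, the time in (10) is at most $t$. If $z\ge\alpha$, we obtain $\mathrm{tw}(H(t))\gtrsim\min(s^2,1)/p$. If $z<\alpha$, the same bound follows from Step 2, which gives $\mathrm{tw}(H(t))\gtrsim m$.

It remains to treat $s$ larger than a sufficiently large constant. Since $s'\le1$, whp there are at least $k=\lfloor s/(4Kp)\rfloor$ nodes at time $t-s/2$. Lemma 3.3 with $L=1$ then gives $\mathrm{tw}(H(t))\gtrsim s/p$. ∎

## 5 EFFECTIVE TREEWIDTH OF RANDOM BAYESIAN NETWORKS

We now return to networks with exactly $n$ nodes.

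**Theorem 5.1** *In $\mathcal B(n,p,\alpha,\beta)$, let $c=np$, $\varepsilon=c-c^*(\alpha,\beta)$ and $s=\ln(1-\alpha+\alpha e^c)$. Suppose that $\min(1,|\varepsilon|)^3\,\alpha/p\to\infty$.*

1. *If $\varepsilon<0$, then whp every component of the pruned network has at most one cycle, and $\Delta\le w\le\Delta+1$.*
2. *If $\varepsilon>0$, then whp*
$$w\asymp\Delta+\frac{\min(1,\varepsilon)^3\min(s,s^2)}{p}.$$

*Proof:* The pruned network is the process $H$ at the time of the $n$th arrival. This time has mean $c$ and variance $pc$. Since $c\le s+\ln(1/\alpha)$, the variance is $\lesssim(1+s)/m$.

Put $h=\theta\min(1,|\varepsilon|)\max(1,s)$ for a small constant $\theta>0$. By Chebyshev's inequality, whp the pruned network lies between $H((c-h)_+)$ and $H(c+h)$. Since $s\le s(c^*)+\varepsilon_+\lesssim1+\varepsilon_+$, we can choose $\theta$ so that $h\le|\varepsilon|/2$.

For $t\ge1$ we have $s'(t)\le\min(1,\alpha+s(t))\le\min(1,2s(t))$. So if $\varepsilon>0$, then $\Lambda(c\pm h)\asymp\Lambda(c)$. The quantities $\mathrm{tw}$, $\xi$ and $N$ increase with time. The result now follows from Theorem 4.1, Lemma 2.2 and the trivial bound $w\le N$. ∎

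If all variables have a fixed number $d\ge2$ of values, the largest table already has at least $d^{\Delta+1}$ entries. So in case 1, the decomposition of Lemma 2.2 gives inference in time polynomial in the input size. In case 2, every junction tree of the pruned network has a clique with $d^{\Omega(\Lambda(c))}$ states.

The next theorem describes the critical curve. It is deterministic, and needs no fixed lower bound on $\beta>0$.

**Theorem 5.2**

1. *As $\alpha\to0$, $c^*(\alpha,\beta)=\frac12\ln(2/\alpha)+o(1)$, uniformly in $\beta\in[1-\alpha,1]$.*
2. *If $\beta=1$, then $c^*=\ln\frac{u-1+\alpha}{\alpha}$, where $u>1$ is the solution of $u\ln u-u+1=\alpha$.*
3. *If $\beta=1-\alpha$, then $c^*\sim\pi/(2\sqrt{1-\alpha})$ as $\alpha\to1$. Moreover, there is an $\alpha_0\in(0,\frac12)$ such that $c^*$ is strictly decreasing on $(0,\alpha_0]$ and strictly increasing on $[\alpha_0,1)$.*

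*Proof:* As $\alpha\to0$, we have $\beta\to1$, $c^*\to\infty$ and $(1-\beta)c^*\to0$. For fixed $t$, $G\to e^{-t}$ and $rG/\alpha\to1$. Since $0\le rG/\alpha\le1$ on $[0,c^*]$, dominated convergence in (3) gives $F(t)\sim\alpha e^t$ uniformly on $[c^*/2,c^*]$. The second identity in (3), at $t=0$, then reads $1=(1+o(1))\alpha e^{2c^*}/2$. This proves part 1.

From (2),
$$G''=\beta(\beta-r)G,\qquad G(0)=1,\quad G'(0)=-\beta. \tag{11}$$
For $\beta=1$, differentiation shows that the solution is $G=1-s/r$. With $u=1-\alpha+\alpha e^t$, the equation $s=r$ becomes $u\ln u=u-1+\alpha$. This proves part 2.

For the rest of the proof, let $\beta=1-\alpha$. As $\beta\to0$, we have $r-\beta\to1$ uniformly. In the variable $v=\sqrt\beta\,t$, the solution of (11) therefore converges in $C^1$ on compact sets to $\cos v$. Hence $\sqrt\beta\,c^*\to\pi/2$.

So $c^*$ tends to infinity at both ends of $(0,1)$. It suffices to show that every stationary point lies in $(0,\frac12)$ and is a strict local minimum.

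Let a dot denote differentiation in $\alpha$, with $\beta=1-\alpha$. We have $\dot r=r(1-r)/(\alpha\beta)\le r/\alpha$, and $\ddot r<0$ for $t>0$. Define
$$P=G^2\dot y=\dot FG-F\dot G,\qquad Q=G^2\ddot y,\qquad D=2G(F+G)-\beta P .$$
Then $P(0)=Q(0)=0$, and (1) and (2) give
$$\begin{aligned}
P'&=G^2(\dot r-2y-y^2),\\
Q'&=G^2\ddot r-2\dot yD,\\
D'&=G^2(2r-4\beta-2\beta y-\beta y^2-\beta\dot r).
\end{aligned}$$
The zero of $G$ at $c^*$ is simple, because $G'=-\beta F<0$ there. So $c^*$ is smooth in $\alpha$, and
$$\dot c^*=\frac{\dot G}{\beta F}=-\frac{P}{\beta F^2}\qquad\text{at }t=c^*. \tag{12}$$

If $\alpha\ge\frac12$, then on $(0,c^*)$
$$(FG-\alpha P)'=G^2\big(r-\alpha\dot r+2\alpha y+(\alpha-\beta)y^2\big)>0 .$$
Thus $P(c^*)<0$ and $\dot c^*>0$.

Now suppose that $\alpha<\frac12$ and $\dot c^*=0$. Then $P$, $\dot G$ and $D$ all vanish at $c^*$. Since
$$(\ln\dot r)'=1-2r<2\beta\le(\ln y)',$$
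the derivative $P'$ changes sign only once, from positive to negative. So $P\ge0$ and $\dot y\ge0$ on $[0,c^*)$. Since $4\beta>2$, we also have $D'\le0$, and so $D\ge0$.

It follows that $Q'\le G^2\ddot r<0$ on $(0,c^*)$. Finally, $\dot P=Q+2\dot GP/G$, and the last term tends to zero as $t\uparrow c^*$. Hence $\dot P(c^*)<0$. Differentiating (12) gives $\ddot c^*=-\dot P/(\beta F^2)>0$, as required. ∎

Let $c_0=c^*(\alpha_0,1-\alpha_0)$. Then $c_0>1$, because $y'<(1+y)^2$ when $\alpha<1$. Numerical integration of (11), which no proof relies on, gives $c_0\approx1.71$ and $\alpha_0\approx0.28$. Theorems 5.1 and 5.2 together give an easy–hard–easy pattern.

**Corollary 5.1** *Fix $c>0$ and $\alpha\in(0,1)$. Let $p=c/n$, and observe each node with probability $\alpha$, with no query nodes.*

1. *If $c<c_0$, then whp $w\le\Delta+1$, whatever the value of $\alpha$.*
2. *If $c>c_0$, there are $0<\alpha_-(c)<\alpha_+(c)<1$ such that whp $w=\Theta(n)$ for $\alpha\in(\alpha_-,\alpha_+)$, and whp $w\le\Delta+1$ for $\alpha\notin[\alpha_-,\alpha_+]$.*

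*As $c\to\infty$, $\alpha_-\sim2e^{-2c}$ and $1-\alpha_+\sim\pi^2/(4c^2)$.*

Theorem 5.1 also covers a sublinear amount of evidence. If $q=\alpha n$ satisfies $\ln n\ll q\ll n$, the transition is at average degree $\frac12\ln(2n/q)+o(1)$. On the polynomial scale we obtain the following.

**Corollary 5.2** *Fix $0<\sigma<1$ and $\tau>0$, and let $\alpha n=n^\sigma$ and $np=\tau\ln n$. Then whp*
$$w=\begin{cases}O(\ln n),&\text{if }\sigma+2\tau<1;\\ n^{\min(1,\;2\sigma+2\tau-1)+o(1)},&\text{if }\sigma+2\tau>1.\end{cases}$$

*Proof:* Here $m\to\infty$ and $\varepsilon=\frac12(\sigma+2\tau-1)\ln n+O(1)$. Also $s=n^{\min(0,\,\sigma+\tau-1)+o(1)}$, and whp $\Delta=O(\ln n)$ by the Chernoff bound. Apply Theorem 5.1. ∎

In particular, the exponent of $w$ jumps from $0$ to $\sigma$ across the critical line.

## 6 CONCLUSIONS AND FUTURE WORK

The treewidth of a random Bayesian network does not by itself determine the cost of junction tree inference. For $1<c<c_0$, the full network has linear treewidth, yet the probability of random evidence can whp be computed in polynomial time at every fixed evidence fraction. For large $c$, observing a fraction of about $2e^{-2c}$ of the nodes already makes the effective treewidth linear. A benchmark built from random networks should therefore control the evidence as well as the density, and equation (1) says how.

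Our lower bounds concern algorithms that work on a tree decomposition of the pruned moral graph. They do not exclude algorithms that exploit special structure in the tables.

Three regimes remain open. The first is the critical window $|\varepsilon|=O(m^{-1/3})$, where we expect a multiplicative coalescent limit as in [16]. The second is bounded $m$, where the positions of the first few marked nodes should matter. The third is $\beta\to0$ together with $n$, where Theorem 5.1 is not uniform. It would also be useful to find the critical curve when the arc probability depends on the node, as in the general model of [1].
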